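# A Short Proof of Learning Rates for Support Vector Machines with Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**We give an elementary, self-contained proof of Tong's learning rate for support vector machines with polynomial kernels under the Tsybakov and geometric noise assumptions. The output of the algorithm is rounded, clipped, and compared directly with a Bernstein polynomial. One exponential moment shows that a poor function is unlikely to pass this comparison, and a union bound completes the argument. The hypotheses, parameters, and rate are those of the original theorem, and the constant is explicit.**

## 1 Introduction

Polynomial kernels have been used in support vector machines (SVMs) since the work of Boser, Guyon, and Vapnik (1992). Learning rates for them were obtained by Zhou and Jetter (2006) in one variable and by Tong, Chen, and Peng (2008) in several variables, under regularity conditions on the distribution. Tong (2016) replaced these conditions with the geometric noise assumption of Steinwart and Scovel (2007). The purpose of this note is to prove Tong's theorem in a simpler way.

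Write $|\mathbf x|=x_1+\cdots+x_n$ and let
$$X=\{\mathbf x\in\mathbb R^n: x_1,\dots,x_n\ge0,\ |\mathbf x|\le1\}.$$
Let $\rho$ be a Borel probability measure on $X\times\{-1,1\}$ with marginal $\rho_X$, and fix a version $f_\rho:X\to[-1,1]$ of the regression function $\mathbb E(y|\mathbf x)$. The misclassification error $\mathcal R(f)=\mathrm{Prob}\{f(\mathbf x)\ne y\}$ is smallest for Bayes' rule $f_c=\mathrm{sgn}(f_\rho)$, where $\mathrm{sgn}(0)=1$.

Let $\mathcal H_{K_d}$ be the reproducing kernel Hilbert space of $K_d(\mathbf x,\mathbf u)=(1+\mathbf x\cdot\mathbf u)^d$ on $X$. Given independent samples $\mathbf z=\{(\mathbf x_i,y_i)\}_{i=1}^m$ from $\rho$ and a parameter $\lambda>0$, the SVM predicts with the sign of
$$f_{\mathbf z}=f_{\mathbf z,\lambda,d}:=\arg\min_{f\in\mathcal H_{K_d}}\left\{\frac1m\sum_{i=1}^m(1-y_if(\mathbf x_i))_++\lambda\|f\|_{K_d}^2\right\}.\tag{1.1}$$

Tong (2016, theorem 2) bounds $\mathcal R(\mathrm{sgn}(f_{\mathbf z}))-\mathcal R(f_c)$ through a decomposition with two sample error terms. One is treated by Bernstein's inequality. The other requires a uniform ratio inequality, a covering number estimate, and a bound on the root of an implicit equation. Both use a variance bound with a fractional exponent, which is later removed by Young's inequality. The approximation error relies on a Bennett inequality in Hilbert space and an earlier norm estimate for the Bernstein basis. Zeng, Wu, Lin, and Zhou (2019) later studied a different, unregularized scheme under the same two noise assumptions.

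Our proof does not estimate the two sample error terms. We only bound the probability that a fixed poor function correlates with the labels almost as well as a good one. The Tsybakov condition is used at a single level $t$, and the same $t$ sets the scale of the exponential moment. The resulting exponent is linear in the risks, so there is no fractional power to remove and no equation to solve. The only tail inequality needed is lemma 1, whose proof takes two lines, and none of the estimates listed above is assumed.

Several ideas come from earlier work. The choice of the Bernstein polynomial of $f_c$, and its probabilistic link with geometric noise, are due to Tong (2016); we only shorten the estimates. Clipping is used as in Chen, Wu, Ying, and Zhou (2004), and equations 2.3 and 2.4 below are forms of results of Zhang (2004). Lecué (2007) uses the linearity of the hinge loss on $[-1,1]$, and the standard splitting at $|f_\rho|=t$, to prove oracle inequalities for finite classes (see also Steinwart & Christmann, 2008, chapter 7). Excluding poor hypotheses by a direct Chernoff bound is the strategy of Mehta and Williamson (2014). Letting the scale of that bound depend on the desired accuracy is the idea behind the $v$-central condition of van Erven, Grünwald, Mehta, Reid, and Williamson (2015). Our contribution is to combine these ideas into a direct proof for scheme 1.1.

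## 2 Definitions, Assumptions and Preliminaries

The two assumptions on $\rho$ come from Tsybakov (2004) and Steinwart and Scovel (2007), respectively.

**Definition 1.** *The measure $\rho$ has Tsybakov noise exponent $q\in[0,\infty]$ if, for some $\hat c_q>0$,*
$$\rho_X\{|f_\rho|\le t\}\le\hat c_q\,t^q,\qquad t>0.\tag{2.1}$$

We use this only for $t<1$. When $q=\infty$, we read both $t^q$ and $1/(q+1)$ as $0$.

Let $\tau_{\mathbf x}$ be the Euclidean distance from $\mathbf x$ to the set $\{\mathbf u\in X:f_\rho(\mathbf u)f_\rho(\mathbf x)\le0\}$, with $\tau_{\mathbf x}=\infty$ if this set is empty. In particular, $f_c(\mathbf u)\ne f_c(\mathbf x)$ implies $\|\mathbf u-\mathbf x\|\ge\tau_{\mathbf x}$.

**Definition 2.** *The measure $\rho$ has geometric noise exponent $\alpha>0$ if, for some $c>0$,*
$$\int_X|f_\rho(\mathbf x)|\exp(-\tau_{\mathbf x}^2/s)\,d\rho_X\le c\,s^\alpha,\qquad s>0.\tag{2.2}$$

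We measure the quality of a measurable function $h:X\to[-1,1]$ by
$$D(h):=\int_X|f_\rho|\,|h-f_c|\,d\rho_X=\mathbb E[yf_c(\mathbf x)]-\mathbb E[yh(\mathbf x)].\tag{2.3}$$
The two expressions agree because $|h-f_c|=f_c(f_c-h)$ and $|f_\rho|f_c=f_\rho$.

Let $\pi(f)=\max\{-1,\min\{1,f\}\}$. Predicting $-f_c(\mathbf x)$ instead of $f_c(\mathbf x)$ raises the conditional probability of error by $|f_\rho(\mathbf x)|$. Moreover, $|\pi(f)-f_c|\ge1$ wherever $\mathrm{sgn}(f)\ne f_c$. Hence
$$\mathcal R(\mathrm{sgn}(f))-\mathcal R(f_c)\le D(\pi(f)).\tag{2.4}$$

For a multi-index $\mathbf k$ with $|\mathbf k|\le d$, put $\binom d{\mathbf k}=\frac{d!}{k_1!\cdots k_n!(d-|\mathbf k|)!}$ and
$$\phi_{\mathbf k}(\mathbf x)=\binom d{\mathbf k}^{1/2}\mathbf x^{\mathbf k}.$$
These functions are linearly independent on $X$, and the multinomial theorem gives $K_d(\mathbf x,\mathbf u)=\sum_{\mathbf k}\phi_{\mathbf k}(\mathbf x)\phi_{\mathbf k}(\mathbf u)$. They therefore form an orthonormal basis of $\mathcal H_{K_d}$, of size $N\le(d+1)^n$.

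The following form of Chernoff's bound serves both of the next two sections.

**Lemma 1.** *Let $\xi_1,\dots,\xi_l$ be independent copies of a random variable $\xi$ with $|\xi|\le1$. For every $a\in\mathbb R$,*
$$\mathrm{Prob}\left\{\frac1l\sum_{i=1}^l\xi_i\ge a\right\}\le\exp\{l(\mathbb E\xi+\mathbb E\xi^2-a)\}.$$

**Proof.** Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\mathbb Ee^\xi\le\exp(\mathbb E\xi+\mathbb E\xi^2)$. Apply Markov's inequality to $\exp(\sum_i\xi_i)$. ∎

## 3 Approximation Error

Following Tong (2016), we take as the comparison function the Bernstein polynomial
$$f_0(\mathbf x):=\sum_{|\mathbf k|\le d}f_c(\mathbf k/d)\binom d{\mathbf k}\mathbf x^{\mathbf k}(1-|\mathbf x|)^{d-|\mathbf k|}.$$

**Proposition 1.** *If $\rho$ satisfies equation 2.2, then $|f_0|\le1$ on $X$, and*
$$\|f_0\|_{K_d}\le(2n+1)^d,\qquad D(f_0)\le4nc\,(2n/d)^\alpha.$$

**Proof.** Each monomial $\mathbf x^{\mathbf k}$ has norm $\binom d{\mathbf k}^{-1/2}\le1$. Expanding $f_0$ into monomials and using the triangle inequality gives
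$$\|f_0\|_{K_d}\le\sum_{|\mathbf k|\le d}\binom d{\mathbf k}(n+1)^{d-|\mathbf k|}=(2n+1)^d.$$

Fix $\mathbf x\in X$. Let $\zeta$ be the average of $d$ independent vectors, each equal to the $j$th unit vector with probability $x_j$ and to zero with probability $1-|\mathbf x|$. Then $f_0(\mathbf x)=\mathbb Ef_c(\zeta)$, so $|f_0(\mathbf x)|\le1$.

Put $\varepsilon=\tau_{\mathbf x}/\sqrt n$. If $f_c(\zeta)\ne f_c(\mathbf x)$, then one of the $2n$ events $\pm(\zeta_j-x_j)\ge\varepsilon$ occurs. These events are empty when $\varepsilon>1$. Otherwise, apply lemma 1 with $l=d$, $a=\varepsilon^2$, and $\xi=\pm\varepsilon(\beta-x_j)$, where $\beta$ is a Bernoulli variable with mean $x_j$. As $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\varepsilon^2/4$, each event has probability at most $e^{-d\varepsilon^2/2}$. Thus
$$|f_0(\mathbf x)-f_c(\mathbf x)|\le2\,\mathrm{Prob}\{f_c(\zeta)\ne f_c(\mathbf x)\}\le4n\exp\left(-\frac{d\tau_{\mathbf x}^2}{2n}\right).$$
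Multiply by $|f_\rho(\mathbf x)|$, integrate, and use equation 2.2 with $s=2n/d$. ∎

## 4 Sample Error

We first show that a fixed function $h$ with large $D(h)$ rarely does almost as well as $f_0$ on the sample.

**Lemma 2.** *Suppose that $\rho$ satisfies equation 2.1. For measurable $h:X\to[-1,1]$, $b\ge0$, and $0<t<1$,*
$$\mathrm{Prob}\left\{\frac1m\sum_{i=1}^my_i(h-f_0)(\mathbf x_i)\ge-b\right\}\le\exp\left\{-\frac{mt}8\Big(D(h)-3D(f_0)-2b-2\hat c_qt^{q+1}\Big)\right\}.$$

**Proof.** Let $u=h-f_0$ and $\xi=\frac t4\,y\,u(\mathbf x)$. Since $|u|\le2$, we have $|\xi|\le1$ and, pointwise,
$$tu^2\le2|f_\rho|\,|u|+4t\,\mathbf 1_{\{|f_\rho|\le t\}}.$$
Using $|u|\le|h-f_c|+|f_0-f_c|$ and equations 2.1 and 2.3, we obtain
$$\mathbb E\xi=\frac t4\big(D(f_0)-D(h)\big),\qquad\mathbb E\xi^2\le\frac t8\big(D(h)+D(f_0)+2\hat c_qt^{q+1}\big).$$
Now apply lemma 1 with $l=m$ and $a=-tb/4$. ∎

To pass from a fixed function to $f_{\mathbf z}$, we round the coefficients of $f_{\mathbf z}$ to multiples of $\lambda$.

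**Proposition 2.** *Suppose that $\rho$ satisfies equations 2.1 and 2.2. Let $d\ge1$ be an integer and let $\lambda,t,\delta\in(0,1)$. With confidence at least $1-\delta$,*
$$D(\pi(f_{\mathbf z}))\le3D(f_0)+5(2n+1)^{2d}\lambda+2\hat c_qt^{q+1}+\frac8{mt}\left(N\log\frac3{\lambda^2}+\log\frac1\delta\right).\tag{4.1}$$

**Proof.** Put $\eta=(2n+1)^{2d}\lambda$ and
$$\mathcal G=\left\{\pi\Big(\sum_{\mathbf k}w_{\mathbf k}\phi_{\mathbf k}\Big):w_{\mathbf k}\in\lambda\mathbb Z,\ |w_{\mathbf k}|\le\lambda^{-1/2}\right\}.$$
This set does not depend on $\mathbf z$, and $\#\mathcal G\le(2\lambda^{-3/2}+1)^N\le(3/\lambda^2)^N$.

Comparison with $f=0$ in equation 1.1 gives $\|f_{\mathbf z}\|_{K_d}\le\lambda^{-1/2}$. Round each coefficient of $f_{\mathbf z}$ in the basis $\{\phi_{\mathbf k}\}$ toward zero to a multiple of $\lambda$, and apply $\pi$. This produces $h_{\mathbf z}\in\mathcal G$ such that, for all $\mathbf x\in X$,
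$$|h_{\mathbf z}(\mathbf x)-\pi(f_{\mathbf z})(\mathbf x)|\le\lambda\sum_{\mathbf k}\phi_{\mathbf k}(\mathbf x)\le\lambda(1+|\mathbf x|)^d\le\eta.\tag{4.2}$$

Next, $1-y\pi(f)(\mathbf x)\le(1-yf(\mathbf x))_+$, with equality when $|f(\mathbf x)|\le1$. Comparison with $f=f_0$ in equation 1.1, together with proposition 1, therefore gives
$$1-\frac1m\sum_{i=1}^my_i\pi(f_{\mathbf z})(\mathbf x_i)\le1-\frac1m\sum_{i=1}^my_if_0(\mathbf x_i)+\eta.$$
By equation 4.2, the function $h=h_{\mathbf z}$ thus always satisfies
$$\frac1m\sum_{i=1}^my_i(h-f_0)(\mathbf x_i)\ge-2\eta.\tag{4.3}$$

Call $h\in\mathcal G$ *poor* if
$$D(h)>3D(f_0)+4\eta+2\hat c_qt^{q+1}+\frac8{mt}\log\frac{\#\mathcal G}\delta.$$
By lemma 2 with $b=2\eta$, each fixed poor $h$ satisfies equation 4.3 with probability at most $\delta/\#\mathcal G$. With confidence at least $1-\delta$, no poor function satisfies it, and then $h_{\mathbf z}$ is not poor. Finally, $D(\pi(f_{\mathbf z}))\le D(h_{\mathbf z})+\eta$ by equation 4.2. ∎

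## 5 Learning Rates

We now obtain theorem 2 of Tong (2016). The degree there is written as $d=m^\theta$. We allow any integer within a factor of two of this value, which covers rounding in either direction.

**Theorem 1.** *Suppose that $\rho$ satisfies equations 2.1 and 2.2, with $0\le q\le\infty$ and $\alpha>0$. Set*
$$\theta=\frac{q+1}{(n+1)(q+1)+\alpha(q+2)},\qquad\lambda=\exp\{-3(n+2)m^\theta\},$$
*where $\theta=1/(n+1+\alpha)$ if $q=\infty$. Let $d$ be an integer with $m^\theta/2\le d\le2m^\theta$. For every $m\ge1$ and $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal R(\mathrm{sgn}(f_{\mathbf z,\lambda,d}))-\mathcal R(f_c)\le C\log(2/\delta+1)\,m^{-\theta\alpha},$$
*where $C=12nc(4n)^\alpha+5\alpha^\alpha+2\hat c_q+16\big(3^n(6n+14)+1\big)$.*

**Proof.** Put $r=m^\theta\ge1$ and apply proposition 2 with $t=\frac12r^{-\alpha/(q+1)}$. Since $1/\theta=n+1+\alpha+\alpha/(q+1)$, we have $mt=\frac12r^{n+1+\alpha}$. We bound the four terms of equation 4.1 in order.

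By proposition 1 and $d\ge r/2$, the first term is at most $12nc(4n)^\alpha r^{-\alpha}$.

For the second, the inequality $e^v\ge ev$ gives $e^{(n+2)/2}\ge e^2n/2\ge2n+1$, and also $e^{r/\alpha}\ge r/\alpha$. As $d\le2r$,
$$5(2n+1)^{2d}\lambda\le5e^{(n+2)(d-3r)}\le5e^{-r}\le5\alpha^\alpha r^{-\alpha}.$$

The third term is at most $2\hat c_qr^{-\alpha}$ by the choice of $t$. It vanishes when $q=\infty$.

For the fourth, $N\le(3r)^n$ and $\log(3/\lambda^2)\le(6n+14)r$, so this term is at most
$$16\big(3^n(6n+14)+\log(1/\delta)\big)r^{-\alpha}.$$

Both $1$ and $\log(1/\delta)$ are at most $\log(2/\delta+1)$. Adding the four bounds and applying equation 2.4 proves the theorem. ∎
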